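# Tight Limits on the Slot Cost of Stochastic Gradient Push under Broadcast Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far mixing matrix design can reduce the number of collision-free transmission slots used by decentralized learning in a wireless network. Nguyen and He recently proposed using stochastic gradient push (SGP) for this purpose, because it permits one-way links. We prove that the cheapest design with one-way links needs at least half as many slots per iteration as the cheapest symmetric design, and we construct networks showing that one half is sharp. At high accuracy, the same holds for the convergence time of fixed designs.

We then bound the cost itself. Every connected network of maximum degree $D$ has a spanning tree whose links, in both directions, fit in $D+O(\log^3D)$ slots, while $D+1$ slots can be necessary. An arbitrary design of maximum in-degree or maximum out-degree $d$ needs $\Theta(D\log(1+d))$ slots in the worst case, whereas the bound of Nguyen and He is linear in both degrees. As a consequence, $O(D)$ slots suffice to keep any fixed fraction below one of the spectral gap of any symmetric mixing matrix.

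## 1 Introduction

In *decentralized federated learning (DFL)*, nodes alternate between gradient steps and weighted averaging with their neighbors. The *mixing matrix* holds the weights, and its support determines which links carry traffic. Over a wireless medium these links interfere, so each iteration occupies several transmission slots. For a fixed matrix, the convergence time is the number of iterations times the number of slots per iteration.

Nguyen and He [1] minimize this product for *stochastic gradient push (SGP)* [2]. Unlike decentralized parallel stochastic gradient descent (D-PSGD) [3], SGP can activate a link without its reverse. They bound the slots per iteration by
$$(D+1)(D_a^++D_a^-)+1, \tag{1}$$
where $D$ is the maximum degree of the network, and $D_a^+$ and $D_a^-$ are the maximum out- and in-degree of the activated graph. Their design starts from a minimum-degree spanning tree. In experiments it converges in 11–45% less time than symmetric benchmarks.

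This leaves three questions about the slot cost. What is the best possible form of (1)? How cheap can a connected design be? How much can one-way links save? We answer each with an upper bound and a matching example.

### 1.1 Related Works

**Mixing matrix design.** Slot-aware design for D-PSGD was studied in [4], and for SGP in [1]. Iteration lower bounds for directed networks appear in [5], without an interference model. These works do not compare optimal directed and optimal symmetric designs in slots.

**Scheduling given links.** Alon, Bar-Noy, Linial and Peleg [6] obtained the worst-case order $D\log D$ for activating *all* links. If only the receivers' degrees are bounded, the order becomes $D\log n$ for $n$ nodes [7]. For activated degree $d$, degeneracy arguments of the kind used in strong edge coloring [8] give $O(Dd)$. The best earlier bound known to us is therefore $O(D\min\{d,\log D\})$. We replace it by the optimal $O(D\log(1+d))$.

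**Scheduling for connectivity.** Joseph and DiPippo [9] schedule a spanning tree in both directions with about $2D$ slots, each node transmitting once. By allowing repeated transmissions, as the model of [1] does, we reach the optimal leading constant $1$. Approximation algorithms for spanning trees with conflicts are given in [10].

**Techniques.** Parent-by-parent scheduling and the reversal of unicast schedules are familiar from data aggregation [11, 12]. Our geometric priorities resemble the Decay protocol [13]. Choosing one slot per frame is the principle of Bloom filters [14], and our lower bound adapts the "disguised item" argument of group testing [15]. We also use the moment method of [16] and repeated halving, as in [18], by the theorem of Marcus, Spielman and Srivastava [17].

### 1.2 Summary of Contributions

We work in the communication model of [1]. Our contributions are:

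1) We show that the worst-case slot cost is logarithmic in the activated degree, and that bounding either the in-degree or the out-degree is enough (Theorems 3.1–3.2).

2) We give an efficient design with $D+O(\log^3D)$ slots on every connected topology, which is optimal in the worst case up to the additive term (Theorem 4.1).

3) We show that approximating a symmetric mixing matrix to relative error $\theta\ge1/D$ costs $\Theta(D\log(1/\theta))$ slots in the worst case (Theorem 4.2).

4) We prove that the largest possible gain from one-way links is a factor of two, both in slots per iteration and in high-accuracy convergence time (Theorem 5.1 and Corollary 5.2).

**Roadmap.** Section 2 formulates the problem. Section 3 treats a given design, Section 4 constructs cheap designs, and Section 5 compares directed and symmetric designs. Section 6 concludes. **The proofs are in Appendix A.**

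## 2 Background and Problem Formulation

### 2.1 Learning Algorithm

The base topology $G=(V,E)$ is a connected undirected graph with $n$ nodes and maximum degree at most $D$, where $D\ge2$. Each edge provides a directed *link* in each direction. We write $N[v]$ for the set consisting of $v$ and its neighbors.

A *design* is a nonnegative column-stochastic matrix $W$ with positive diagonal whose *activated graph* $G_a=\{(j,i):i\ne j,\ W_{ij}>0\}$ consists of links of $G$ and is strongly connected on $V$. To minimize $f=\frac1n\sum_if_i$, SGP starts from $x_i^{(0)}=0$ and $w_i^{(0)}=1$ and iterates
$$x_i^{(t+1)}=\sum_jW_{ij}\big(x_j^{(t)}-\eta g_j^{(t)}\big),\qquad w_i^{(t+1)}=\sum_jW_{ij}w_j^{(t)}.$$
Here $g_j^{(t)}$ is a stochastic gradient of $f_j$ at $z_j^{(t)}=x_j^{(t)}/w_j^{(t)}$. For symmetric $W$, this is D-PSGD.

### 2.2 Cost Model

A link $(u,v)$ has *transmitter* $u$ and *receiver* $v$. Its *jammers* are the nodes of $N[v]\setminus\{u\}$, so there are at most $D$ of them. Two links *conflict* if the transmitter of one is a jammer of the other. This restates the half-duplex and interference constraints of [1]. In particular, links with a common transmitter do not conflict.

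The *slot cost* $\tau(\mathcal F)$ of a link set $\mathcal F$ is the least number of conflict-free sets covering it. It is monotone and subadditive in $\mathcal F$.

### 2.3 Design Objective

Fix $L,F_0,\sigma>0$ and $\zeta\ge0$, and consider all learning problems in which:

1. each $f_i$ is $L$-smooth, and $f(0)-\inf f\le F_0$;
2. given the past, the stochastic gradients are unbiased, independent across nodes, and of variance at most $\sigma^2$;
3. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

As in [1], let $\eta=\sqrt{n/T}$ and $\bar x^{(t)}=\frac1n\sum_ix_i^{(t)}$. Let $T_W(\epsilon)$ be the least $T$ for which $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\epsilon$ on all these problems. The *convergence time* of $W$ is $\tau(G_a)T_W(\epsilon)$.

The leading order of $T_W(\epsilon)$ is known not to depend on $W$ [2, 3]. We need this fact with its constant.

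**Lemma 2.1.** *For every fixed design $W$, as $\epsilon\to0$,*
$$T_W(\epsilon)=(1+o(1))\frac{(F_0+L\sigma^2/2)^2}{n\epsilon^2}.$$

At high accuracy, fixed designs are thus ranked by slot cost alone. Let $\tau^{\to}(G)$ be the least slot cost of any design, and $\tau^{\leftrightarrow}(G)$ the least slot cost of a symmetric design. These are the minima of $\tau$ over strongly connected spanning link sets, and over those that also contain the reverse of each of their links (*bidirected* sets).

### 2.4 Motivating Example

The windmill network of [1] has three 20-node cliques, all of whose nodes are adjacent to a hub. For the directed design used there, (1) gives 4881 slots, while the actual cost is 23.

This cost is optimal. The hub must transmit, and must hear from each clique, which takes four slots with a single transmitter each. The other 19 nodes of a clique need 19 further slots. However, a bidirected tree that joins the hub to one head per clique, and each head to its clique, also costs 23. So (1) can be very loose, and one-way links need not reduce the slot cost at all.

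## 3 Cost Analysis

**Definition 1.** The *load* $a$ of a nonempty activated graph is the least integer such that each link can be assigned to one of its endpoints, its *owner*, with no node owning more than $a$ links.

Assigning all links to their transmitters, or all to their receivers, shows that $a\le\min\{D_a^+,D_a^-\}$. A bidirected tree has $a\le2$ whatever its degrees. Let $\kappa=1/(\ln2)^2$.

**Theorem 3.1.** *Every activated graph of load $a$ satisfies*
$$\tau(G_a)\le\kappa D\ln a+O(D),$$
*where the hidden constant is absolute. Such a schedule can be found in expected polynomial time.*

**Theorem 3.2.** *There is an absolute constant $d_0$ with the following property. For all integers $D\ge d\ge d_0$, some base topology of maximum degree at most $D$ has a connected bidirected spanning subgraph $G_a$ with $D_a^+=D_a^-\le d$ and*
$$\tau(G_a)\ge\kappa D\big(\ln d-O(\ln\ln d)\big).$$

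A directed Hamiltonian cycle in the complete graph $K_{D+1}$ needs $D+1$ slots. This covers $d<d_0$ in the following statement.

**Corollary 3.3.** *For all $1\le d\le D$, the largest slot cost of a design with $\min\{D_a^+,D_a^-\}\le d$ is $\Theta(D\log(1+d))$.*

**Remark:** The factor $D_a^++D_a^-$ in the closed-form objective of [1] comes from (1). It can be replaced by $\log(1+\min\{D_a^+,D_a^-\})$. Moreover, Steps 1–3 of the algorithm in [1] orient a spanning tree with $K$ extra edges. Give each tree link to the child, and each extra link to the endpoint with fewer extra edges. Then $a\le2+\sqrt{2K}$, so the cost is $O(D\log(2+K))$ regardless of the degree of the tree.

## 4 Communication Graph Design

### 4.1 Design Algorithm

We choose the tree together with its schedule, so that the downward links are nearly free. Let $H=\lceil\log_2D\rceil$ and $b=3H+5$.

**Step 1: Form layers.** Group the nodes by their distance from an arbitrary root. For a non-root node $v$, let $U(v)$ be its set of neighbors in the preceding layer.

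**Step 2: Draw priorities.** Give the nodes independent priorities in $\{0,\dots,H\}$, each at least $j$ with probability $2^{-j}$. While some $U(v)$ has more than $b$ nodes tied at its highest priority, redraw the priorities in that set.

**Step 3: Choose parents.** Order the nodes by layer, then by decreasing priority, breaking ties arbitrarily. The parent of a non-root node is its first neighbor in this order. Activate each parent–child edge in both directions.

**Step 4: Schedule.** Color the upward links greedily in the order of their receivers. Group the downward links by the transmitter's priority and its layer modulo 3, and schedule each group by Lemma A.2.

### 4.2 Algorithm Analysis

**Theorem 4.1.** *In expected polynomial time, Steps 1–4 produce a bidirected breadth-first spanning tree and a schedule for it with $D+O(\log^3D)$ slots. Hence*
$$\tau^{\to}(G)\le\tau^{\leftrightarrow}(G)\le D+O(\log^3D)$$
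*for every base topology, while $\tau^{\to}(K_{D+1})=D+1$.*

**Remark:** This tree need not mix slowly under SGP. Its diameter is at most $2\operatorname{diam}(G)$. Applied to the tree, [19, Theorem B] gives column-stochastic weights with spectral gap at least $1/(96\operatorname{diam}(G)^2)$ and stationary probabilities at least $1/(2n)$.

### 4.3 Preserving the Convergence Rate

At moderate accuracy, one may want to keep the mixing quality of a given symmetric design $W$. We call a symmetric design $W'$ a *$\theta$-approximation* of $W$ if
$$W\preceq W'\preceq(1-\theta)W+\theta I.$$
With $\rho=\max\{|\lambda_2|,|\lambda_n|\}$, this implies $1-\rho(W')\ge(1-\theta)(1-\rho(W))$.

**Theorem 4.2.** *Let $0<\theta\le1/2$. Every symmetric design has a $\theta$-approximation of slot cost $O(D\log(1/\theta))$. If $\theta\ge1/D$, some symmetric design on a base topology of maximum degree at most $D$ has only $\theta$-approximations of slot cost $\Omega(D\log(1/\theta))$.*

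**Remark:** The upper bound is an existence statement. We do not claim an efficient way to find $W'$.

## 5 Value of Asymmetric Communications

**Theorem 5.1.** *Every base topology satisfies $\tau^{\leftrightarrow}(G)\le2\tau^{\to}(G)$. For every $k\ge2$, there is a base topology on $12k^2$ nodes with*
$$\tau^{\to}(G)\le k+7\qquad\text{and}\qquad\tau^{\leftrightarrow}(G)\ge2k.$$

By Lemma 2.1, the ratio of the convergence times of two fixed designs tends to the ratio of their slot costs. This gives the following.

**Corollary 5.2.** *On every base topology, there is a D-PSGD design whose convergence time no fixed SGP design reduces by more than 50% in the limit $\epsilon\to0$. For every $c<50\%$, there is a base topology on which one SGP design reduces the convergence time of every fixed D-PSGD design by more than $c$ in this limit.*

**Remark:** Corollary 5.2 compares against the best symmetric design at high accuracy. It does not cap the gain over a particular benchmark, or at moderate accuracy, where the weights also affect the iteration count. Theorem 5.1 does not depend on the accuracy.

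## 6 Conclusion

We determined the worst-case slot cost of a mixing matrix, gave a design whose cost is optimal to first order in the base degree, and showed that one-way links are worth at most a factor of two, which is tight. The results are theoretical, and we have not evaluated the design experimentally. We leave open whether $D+O(1)$ slots always suffice for strong connectivity.

## A Appendix

We use four known results.

- **Local lemma** [20]. Suppose finitely many bad events are determined by independent variables. Each has probability at most $p$ and shares variables with at most $m$ events, itself included. If $epm\le1$, then redrawing the variables of violated events reaches an outcome with no bad event, after an expected number of redraws linear in the number of events.
- **Negative association** [21]. Throw balls independently into bins. For increasing events that depend on disjoint sets of the indicators "ball $y$ is in bin $s$", the probability that all occur is at most the product of their probabilities.
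- **Harris's inequality.** For increasing events in independent bits, the probability that all occur is at least the product of their probabilities.
- **Partition theorem** [17, Corollary 1.5]. If positive semidefinite rank-one matrices of trace at most $\delta$ sum to $I$, they can be split into two parts, each with sum at most $(1/\sqrt2+\sqrt\delta)^2I$.

### A.1 Proof of Theorem 3.1

#### A.1.1 Main Theorem Proof

Giving distinct slots to nodes within distance two shows that $\tau(G_a)\le D^2+1$. We may therefore assume that $D$ exceeds an absolute constant. Set
$$M=\lceil D/\ln2\rceil+1,\quad k=\lceil\log_2a\rceil,\quad r=\lceil8\log_2D\rceil,\quad h=\lceil\sqrt D\rceil.$$
Since $a\le D$ and $D$ is large, we have $(1+3r/M)^k\le2$ and $rh\le D$.

**Random phase.** Use $k$ frames of $M$ slots, for a total of $\kappa D\ln a+O(D)$ slots. In each frame, each node picks a slot uniformly and independently. A link is *jammed* in a frame if one of its jammers picks the same slot as its transmitter. Assign each link to its transmitter's slot in the first frame where it is not jammed. Links assigned to the same slot do not conflict.

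Call the unassigned links *leftover*. By Lemma A.3, any $r$ links with distinct transmitters are all leftover with probability at most
$$\big(2^{-k}(1+3r/M)^k\big)^r\le(2/a)^r. \tag{2}$$

**Controlling the leftover links.** Links of one transmitter may all fail together, so we cap each transmitter's contribution. Fix a node $v$, and let $E_v$ be the set of links owned by nodes of $N[v]$. Then $|E_v|\le a(D+1)$. Let $\ell_x(v)$ count the leftover links in $E_v$ with transmitter $x$, and put
$$Y_x=\min\{\ell_x(v),h\},\qquad Z_v=\sum_xY_x.$$

Let $Q$ be the sum of $Y_{x_1}\cdots Y_{x_r}$ over ordered tuples of distinct nodes. It is at most the number of ordered $r$-tuples of leftover links in $E_v$ with distinct transmitters. By (2), $\mathbb EQ\le(2(D+1))^r$.

Set $s=5(D+1)$. If $Z_v>s$, then
$$Q\ge\prod_{j=0}^{r-1}(Z_v-jh)\ge(4(D+1))^r.$$
Markov's inequality gives $\Pr[Z_v>s]\le2^{-r}\le D^{-8}$.

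The value $Z_v$ depends only on the choices of nodes within distance three of $v$. Each event $\{Z_v>s\}$ thus shares variables with at most $2D^6$ such events. By the local lemma, we can find choices with $Z_v\le s$ for all $v$.

**Scheduling the leftover links.** Call a node *heavy* if it both transmits and owns more than $h$ leftover links. We split the leftover links into three sets.

1. *Links owned by their receivers.* Group them by transmitter. Direct an arc from the group of $x$ to that of $x'$ if $x$ is a jammer of one of the links in the latter group. That link's owner lies in $N[x]$, so $\ell_{x'}(x)\ge1$. The out-degree is at most $Z_x\le s$, and Lemma A.1 gives $2s+1$ slots.

2. *Links owned by non-heavy transmitters.* Make each link its own group. Direct an arc from $(u,v)$ to $(u',v')$ if $u'$ is a jammer of $(u,v)$. Then $(u',v')\in E_v$, and each $u'$ accounts for at most $\min\{\ell_{u'}(v),h\}$ arcs. The out-degree is at most $Z_v\le s$, so $2s+1$ slots suffice.

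3. *Links owned by heavy transmitters.* Each heavy node in $N[v]$ contributes $h$ to $Z_v$. Every link therefore has at most $s/h$ heavy jammers, and Lemma A.2 gives $O(\sqrt D\log D)$ slots.

The leftover links need $O(D)$ slots in total. Every step runs in expected polynomial time. ∎

#### A.1.2 Supporting Lemmas

The first two lemmas are standard. The second follows the approach of [6].

**Lemma A.1.** *Partition a link set into groups, each with a single transmitter. Suppose that a digraph on the groups has out-degree at most $s$ and has an arc between every two groups containing conflicting links. Then $2s+1$ slots suffice.*

*Proof.* Every subgraph of the underlying undirected graph has average degree at most $2s$. Repeatedly remove a vertex of minimum degree, and color greedily in reverse order. ∎

**Lemma A.2.** *Let $b\ge1$ be an integer. If each link of $\mathcal F$ has at most $b$ jammers among the transmitters of $\mathcal F$, then a schedule with $O(b\log D)$ slots can be found in expected polynomial time.*

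*Proof.* Use $\lceil3\log_2D\rceil+3$ frames of $2b$ slots, and let each transmitter pick one random slot per frame. A link is jammed in a frame with probability at most $1/2$, and so in all frames with probability at most $1/(8D^3)$. This event shares variables only with those of links whose receivers are within distance two of its receiver. There are at most $2D^3$ such links, so the local lemma applies. ∎

**Lemma A.3.** *In one frame of the random phase, any $r$ links with distinct transmitters are all jammed with probability at most $2^{-r}(1+3r/M)^r$.*

*Proof.* Reveal the slots of the $r$ transmitters one at a time, and let $c$ of them pick a slot already picked. Then $\mathbb E4^c\le(1+3r/M)^r$. At least $r-2c$ of the transmitters share their slot with none of the others.

Condition on these choices. The link of such a transmitter is jammed only if one of its jammers outside the $r$ transmitters picks its slot. This has probability at most
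$$1-(1-1/M)^D\le1-e^{-D/(M-1)}\le1/2.$$
These events are increasing and concern distinct slots. By negative association, all of them occur with probability at most $2^{-(r-2c)}$. Taking expectations proves the lemma. ∎

### A.2 Proof of Theorem 3.2

We build a gadget in which every transmitter must consume a large share of the schedule, and then replicate it. Put
$$\lambda=\ln d,\quad p=\lambda^{-2},\quad s_0=\lceil3\lambda^3\rceil+1,\quad \beta=\kappa p(\lambda-9\ln\lambda).$$
For large $d$, we have $0<\beta=O(1/\lambda)$.

**The gadget.** Let $B$ be a random bipartite graph with $d$ nodes on each side and edge probability $p$. With probability tending to one as $d\to\infty$, it has three properties.

(a) All degrees are at most $g=(1+1/\lambda)dp$.

(b) There is no induced matching with $s_0$ edges.

(c) Let $i$ be a left node, and let $S_1,\dots,S_k$ be sets of left nodes containing $i$, with $k\ge0$, $|S_j|\le s_0$ and $\sum_j1/|S_j|\le\beta$. Then some neighbor of $i$ has a neighbor in every $S_j\setminus\{i\}$.

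Property (a) follows from the Chernoff bound. For (b), the expected number of such matchings is at most $d^{2s_0}(1-p)^{s_0(s_0-1)}\le e^{-\lambda s_0}$.

For (c), fix $i$ and the sets. Since $|S_j|\ge1/\beta$, we have $|S_j|-1\ge(1-\beta)|S_j|$. The elementary inequality $\ln q\,\ln(1-q)\le(\ln2)^2$ for $0<q<1$ gives $1-e^{-x}\ge e^{-1/(\kappa x)}$ for $x>0$. By Harris's inequality, a given right node is adjacent to $i$ and to a node of every $S_j\setminus\{i\}$ with probability at least
$$p\prod_j\big(1-e^{-p(|S_j|-1)}\big)\ge p\exp\Big(-\frac{\beta}{\kappa p(1-\beta)}\Big)=\Omega(\lambda^7/d).$$
The $d$ right nodes are independent, so none qualifies with probability at most $e^{-\Omega(\lambda^7)}$. Since $k\le\beta s_0=O(\lambda^2)$, there are only $e^{O(\lambda^6)}$ choices of $i$ and the sets. A union bound proves (c). Fix a graph $B$ with all three properties.

**The network.** Let $t=\lfloor(D-2)/g\rfloor$. Since $D\ge d$, we have $t\ge(1-O(1/\lambda))D/(dp)$.

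Replace each node $i$ of $B$ by $t$ copies $(i,1),\dots,(i,t)$, said to have *type* $i$. In $G$, join two copies whenever their types are adjacent in $B$. Activate such an edge in both directions when its endpoints have the same copy index. Finally, add a path through all nodes to $G$, and activate it in both directions.

The base degree is at most $tg+2\le D$, and the activated degree is at most $g+2\le d$. The added path removes no conflicts.

**The cost.** Consider any schedule of the links $((i,c),(y,c))$, where $i$ is a left node adjacent to $y$ in $B$. Two copies of $i$ jam each other's links, so the transmitters in a slot have distinct types. Let $S$ be their set of types. Picking one link per transmitter gives an induced matching in $B$, so $|S|<s_0$. Charge $1/|S|$ to each transmitter in the slot.

Suppose $(i,c)$ transmits in slots with type sets $S_1,\dots,S_k$. Each neighbor $y$ of $i$ is served in one of them, and for that slot $y$ has no neighbor in $S_j\setminus\{i\}$. By (c), the total charge of $(i,c)$ exceeds $\beta$.

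Each nonempty slot distributes a total charge of one, and there are $td$ transmitters. Hence
$$\tau(G_a)\ge td\beta\ge\kappa D(\ln d-O(\ln\ln d)).\qquad∎$$

### A.3 Other Supporting Proofs

**Proof of Theorem 4.1.** *Termination of Step 2.* Fix $v$ and $j<H$. Condition on the set of nodes in $U(v)$ with priority at least $j$. If it has more than $b$ members, they all have priority exactly $j$ with probability at most $2^{-b}$. Also, more than $b$ nodes of $U(v)$ have priority $H$ with probability at most $\binom Db2^{-Hb}\le1/b!\le2^{1-b}$.

Thus $U(v)$ has too many ties with probability at most $(H+2)2^{-b}$. This event shares variables with at most $D^2+1$ such events. As $e(H+2)2^{-b}(D^2+1)\le1$, the local lemma applies.

*Upward links.* Write $\pi(v)$ for the parent of $v$. It is the first node of $N[v]$, and it has the highest priority in $U(v)$.

Suppose that $(u,\pi(u))$ is colored before $(v,\pi(v))$ and conflicts with it. Then $u\in N[\pi(v)]$ or $v\in N[\pi(u)]$. In the second case $\pi(u)\in N[v]$, so $\pi(v)$ is no later than $\pi(u)$. The coloring order then forces $\pi(u)=\pi(v)$, and again $u\in N[\pi(v)]$.

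Each node has at most one upward link. So every upward link conflicts with at most $D$ earlier ones, and $D+1$ slots suffice.

*Downward links.* There are at most $3(H+1)$ groups. The set $N[v]$ lies in three consecutive layers. Hence a jammer of $(\pi(v),v)$ that transmits in the same group belongs to $U(v)$ and has the priority of $\pi(v)$. Step 2 leaves at most $b$ such nodes. By Lemma A.2, each group needs $O(\log^2D)$ slots, for a total of $O(\log^3D)$.

Finally, in $K_{D+1}$ every node must transmit and no two can do so together, so exactly $D+1$ slots are needed. ∎

**Proof of Theorem 4.2.** *Upper bound.* Let $\Lambda=I-W$, which is positive definite on $\mathbf1^\perp$. We work in this subspace. For each activated edge $e=\{i,j\}$, put $v_e=\sqrt{W_{ij}}\,\Lambda^{-1/2}(\mathbf e_i-\mathbf e_j)$. Then $\sum_ev_ev_e^\top=I$.

Let $\gamma=(\theta/60)^2$, and choose $J\ge0$ with $\delta_0:=2^{-J}\gamma\le\min_e\|v_e\|^2$. Split each $v_ev_e^\top$ into equal pieces of trace between $\delta_0/2$ and $\delta_0$.

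We perform $J$ rounds. Before round $j=0,\dots,J-1$, the pieces have trace at most $\delta=2^j\delta_0$, and their sum $A$ satisfies $\|A-I\|\le1/2$. Conjugate them by $A^{-1/2}$ and apply the partition theorem. This gives $A=A_1+A_2$ with
$$A_1,A_2\preceq\big(\tfrac12+2\sqrt\delta+2\delta\big)A,$$
so $\|2A_1-A\|\le12\sqrt\delta$. Keep the pieces of $A_1$ and double them. The accumulated error is at most $12\sqrt\gamma\sum_{i\ge1}2^{-i/2}\le\theta/2$, which also maintains the condition on $A$.

The final pieces reweight a subset of the edges. They define a Laplacian $\Lambda'$ with $(1-\theta/2)\Lambda\preceq\Lambda'\preceq(1+\theta/2)\Lambda$. Set $W'=I-\Lambda'/(1+\theta/2)$. Then $W\preceq W'\preceq(1-\theta)W+\theta I$. In particular, $W'$ has positive diagonal and connected support, so it is a $\theta$-approximation.

Every final piece has trace at least $\gamma/2$. For a node set $U$, the final pieces of edges inside $U$ sum to a matrix of rank at most $|U|$ and norm at most $2$. Thus $U$ spans at most $4|U|/\gamma$ retained edges, or $8|U|/\gamma$ links. By Hall's theorem, the load is at most $\lceil8/\gamma\rceil=O(\theta^{-2})$. Theorem 3.1 gives the claimed cost.

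*Lower bound.* Let $d=\lceil1/\theta\rceil-1$, so that $d\le D$ and $\theta d<1$. If $d<d_0$, use any symmetric design on $K_{D+1}$.

Otherwise, take $G_a$ from Theorem 3.2, with unweighted Laplacian $\Lambda_a$, and set $W=I-\Lambda_a/(d+1)$. For a $\theta$-approximation $W'$, the matrix $R=W'-W$ satisfies $0\preceq R\preceq\theta(I-W)$. Therefore
$$|R_{ij}|\le\sqrt{R_{ii}R_{jj}}\le\frac{\theta d}{d+1}<\frac1{d+1}.$$
So $W'$ activates every link of $G_a$, and its cost is $\Omega(D\log d)$. ∎

**Proof of Theorem 5.1.** *Upper bound.* An optimal directed design contains a spanning tree oriented toward a root. This tree has cost at most $\tau^{\to}(G)$, and its links have distinct transmitters.

If two of its links $(u,v)$ and $(u',v')$ share a slot, then $u\notin N[v']$ and $u'\notin N[v]$. Equivalently, $v'\notin N[u]$ and $v\notin N[u']$, so the reversed links do not conflict. The reversed tree thus fits in the same number of slots, and the bidirected tree costs at most $2\tau^{\to}(G)$.

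*The example.* For $1\le i\le k$ and $1\le j\le4k$, create nodes $c_{ij},p_{ij},r_{ij}$ and edges $\{c_{ij},p_{ij}\}$ and $\{p_{ij},r_{ij}\}$. Call $V_i=\{c_{ij},p_{ij}:1\le j\le4k\}$ a *cluster*, and join every two nodes in different clusters. Finally, add a path through all the nodes $r_{ij}$, ending at $r_{11}$.

The following slots are conflict-free:

- for each $i$, one slot for all links $(c_{ij},p_{ij})$;
- one slot for all links $(p_{ij},r_{ij})$;
- three slots for the path directed toward $r_{11}$, split by position modulo 3;
- one slot for $(r_{11},p_{11})$;
- one slot for the links from $p_{11}$ to all of $V_2,\dots,V_k$;
- one slot for the links from $p_{21}$ to all of $V_1$.

Along these links, every node reaches $r_{11}$ and is reached from it. Hence $\tau^{\to}(G)\le k+7$.

*The cost of symmetry.* We first show that at most two nodes transmit on inter-cluster links in any slot. If $(u,v)$ is such a link, every other transmitter that belongs to a cluster must lie in the cluster of $v$, which is not the cluster of $u$. With three such transmitters, any two would share a cluster that excludes the third. This is impossible.

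Now suppose a symmetric design uses fewer than $2k$ slots. Then fewer than $4k$ nodes have an outgoing inter-cluster link. So each cluster contains a node $c_{ij}$ with no such link. Strong connectivity forces $(c_{ij},p_{ij})$ to be activated, and symmetry forces $(p_{ij},c_{ij})$.

Taking one such pair per cluster gives $2k$ links. The two links of a pair conflict by the half-duplex constraint, and links in different clusters conflict by interference. They need $2k$ slots, a contradiction. ∎

**Proof of Lemma 2.1.** Constants may depend on $W,L,F_0,\sigma,\zeta$, but not otherwise on the learning problem. Let
$$\Gamma=\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2,\qquad \Xi=\sum_{t<T}\sum_i\mathbb E\|z_i^{(t)}-\bar x^{(t)}\|^2.$$
Unrolling the recursion gives
$$z_i^{(t)}-\bar x^{(t)}=-\eta\sum_{s<t}\sum_j\Big(\frac{(W^{t-s})_{ij}}{w_i^{(t)}}-\frac1n\Big)g_j^{(s)}.$$
By the Perron–Frobenius theorem, $w_i^{(t)}$ is bounded away from zero, and the coefficients are $O(q^{t-s})$ for some $q<1$. Cauchy–Schwarz and the assumptions give $\Xi=O(\eta^2(T+\Gamma+\Xi))$. Since $\eta^2T=n$, we obtain $\Xi=O(1+\Gamma/T)$ for large $T$.

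The step $\bar x^{(t+1)}-\bar x^{(t)}$ is $-\eta$ times the average stochastic gradient. This average has conditional variance at most $\sigma^2/n$. Its conditional mean is within $\frac Ln\sum_i\|z_i^{(t)}-\bar x^{(t)}\|$ of $\nabla f(\bar x^{(t)})$. Summing the smoothness inequality from any time $s<T$ yields
$$\mathbb Ef(\bar x^{(T)})-\mathbb Ef(\bar x^{(s)})\le-\eta\sum_{t=s}^{T-1}\mathbb E\|\nabla f(\bar x^{(t)})\|^2+\frac{L\sigma^2}2\cdot\frac{T-s}T+R_s, \tag{3}$$
where $|R_s|=O(\eta\sqrt{\Gamma\Xi}+\eta^2\Gamma+\eta^2\Xi)=o(1+\eta\Gamma)$. Taking $s=0$ gives $\eta\Gamma\le F_0+L\sigma^2/2+o(1)$.

For the reverse inequality, take $f_i(x)=\frac L2(x-x^*)^2$ in one dimension, with $f(0)=F_0$ and independent noise $\pm\sigma$. Then (3) is an equality, with a remainder of the same order.

Since $\Gamma=O(\sqrt T)$, some $s$ among the last $\lceil T^{3/4}\rceil$ iterations has $\mathbb Ef(\bar x^{(s)})=\mathbb E\|\nabla f(\bar x^{(s)})\|^2/(2L)=o(1)$. Applying (3) from this $s$ gives $\mathbb Ef(\bar x^{(T)})=o(1)$. Applying it from $s=0$ then gives $\eta\Gamma=F_0+L\sigma^2/2+o(1)$.

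The worst-case value of $\Gamma/T$ is therefore $(1+o(1))(F_0+L\sigma^2/2)/\sqrt{nT}$. It is also positive for every $T$. Solving for $T$ proves the lemma. ∎
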